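# What the starting time of a meeting reveals about the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camilli, Carlini and Marchi studied the Mean Field Game "What time does the meeting start?" on a network. We ask whether the equilibrium starting time, observed as the quorum varies, determines the network and the initial distribution of the agents. The costs are piecewise linear, with waiting cheaper than lateness. If the horizon is finite, initial densities are assumed analytic near the meeting place. Under a non-resonance condition, which for any two given networks holds for almost every cost, we characterize when the starting times coincide. For fully supported populations, they determine the network and the population up to identifying points with the same hitting-time law. We also give a necessary and sufficient condition for complete determination. Cycles and arbitrary edge lengths are allowed. The result fails if the agents do not interact.

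**MSC 2020:** 91A16, 35R30, 35R02, 34B45.

**Keywords:** networks, mean field games, inverse problems, hitting times.

## 1 Introduction

In the meeting game of Guéant, Lasry and Lions [13], a continuum of agents steer noisy trajectories towards a room, and the meeting opens once a fraction $\theta$ of them has arrived. Camilli, Carlini and Marchi [7] formulated the game on a network, proved that an equilibrium starting time $T$ exists, and computed it on examples. The game on a half-line is analysed in detail in [21].

This paper concerns the converse problem. An organizer knows the costs, but knows neither the network nor where the agents start. She varies the quorum and records when the meeting begins. What can she learn?

The linear theory suggests that she learns little.

- The spectrum determines a metric graph under assumptions that include rational independence of the lengths [14, 16].
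- Trees can be recovered from measurements at all leaves, or all but one [4, 1].
- In general, different graphs can have the same Dirichlet-to-Neumann map [3, 17], and cycles can carry eigenfunctions that are invisible from the vertices [15].

A nonlinear inverse problem on networks is solved in [2], for semilinear waves on trees with control and observation at all leaves but one. For Mean Field Games in Euclidean domains or on the torus, costs and obstacles have been recovered from measurements of the solution [11, 10]. Our data are a single scalar curve, observed at one vertex and produced by an unknown initial state.

We show that the strategic interaction compensates for this lack of data. Attach to each point the law of the time that Brownian motion needs to reach the room from there. Call the distribution of this law over the population the *profile*. Assume the hypotheses (H1) and (H2) of Section 2, summarized in the abstract. We prove the following.

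- If the costs are non-resonant with the spectra of two networks, then their starting times agree, even along a short arc of the curve, if and only if their profiles agree (Theorem 4.1).
- For almost every choice of $2N+1$ costs, the resulting curves determine the profile among all networks with at most $N$ edges (Corollary 4.1).
- The profile of a fully supported population determines a natural quotient of the network. It determines the network itself, and the population, exactly when the network is *irreducible* (Theorem 4.2).

Irreducible networks include generic networks without loops, and also some equilateral networks with cycles. Example 2 gives two networks that have the same Dirichlet-to-Neumann map but are distinguished by the game. Without interaction, the curve may reveal nothing but the first eigenvalue (Remark 4.1). We prove uniqueness only, not stability, and we leave resonant costs open.

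Several ideas have precedents. Nonlinearity as a tool in inverse problems is due to Kurylev, Lassas and Uhlmann [18]. Representing points by boundary kernels is the Poisson embedding of [19]. Spectral information is extracted from a heat flow with unknown initial value in [20]. Since we cannot vary the initial state, we separate the orders of the nonlinearity by their decay rates. This yields a measure carried by a planar curve, and the main work is a rigidity property of that curve.

Section 2 presents the game. Section 3 expresses the data through the heat equation. Section 4 contains the main results and Section 5 the examples. Two proofs are deferred to the Appendix.

**Notations.** A network $\Gamma$ is a connected metric graph with finitely many edges $e_j\simeq[0,l_j]$. Loops and multiple edges are allowed. The meeting place $v_0$ is a vertex of degree one, $e_0$ is its edge, and $v_1$ is the other endpoint of $e_0$. We write $d(x)$ for the distance from $x$ to $v_0$. Isometries between networks are required to match the meeting places.

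We denote by $Inc(v)$ the set of edge ends at $v$, and by $\partial_j u(v)$ the derivative pointing into $e_j$. The Kirchhoff conditions are continuity and $\sum_{j\in Inc(v)}\partial_ju(v)=0$ at every $v\ne v_0$, including other leaves. A *population* is a probability density $m_0\in L^1(\Gamma)$. In a relation $f\sim Cg$, the letter $C$ denotes a nonzero constant.

## 2 The model problem

Inside an edge an agent follows $dX=\xi\,dt+\sqrt2\,dW$, where $\xi$ is her control. At a vertex all incident edges are equally likely [12]. Let $\tau$ be the hitting time of $v_0$. An agent who expects the meeting to start at $T$ minimizes the expectation of

$$\int_0^{\tau\wedge T_{max}}\tfrac14\xi^2\,dt+c_T(\tau\wedge T_{max}),\qquad c_T(t)=\alpha(t-t_0)^++\beta(t-T)^++\gamma(T-t)^+ .$$

Here $t_0$ is the scheduled time, and the factor $\frac14$ fixes the unit of cost. Unless stated otherwise, we assume:

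**(H1)** $0<t_0<T_{max}\le\infty$, $\ \beta\geq 0$, $\ \alpha>\gamma\ge0$, and $\beta+\gamma>0$.

**(H2)** If $T_{max}<\infty$, then near $v_0$ the density $m_0$ is a convergent power series in $d$ (possibly zero).

These are the costs of [21], where $\gamma<\alpha$ is also assumed. The condition $\beta+\gamma>0$ says that the cost depends on the mean field $T$. We set

$$p=\alpha+\beta,\qquad q=\alpha-\gamma,\qquad \kappa=p-q,$$

so that $p>q>0$. The value function and the density solve

$$\begin{cases}\partial_tu+\partial_x^2u-|\partial_xu|^2=0,\qquad \partial_tm-\partial_x^2m-2\partial_x(m\,\partial_xu)=0,\\ u(v_0,t)=c_T(t),\quad u(\cdot,T_{max})=c_T(T_{max}),\quad m(v_0,t)=0,\quad m(\cdot,0)=m_0,\end{cases}\tag{2.1}$$

with Kirchhoff conditions. If $T_{max}=\infty$, the terminal condition is replaced by boundedness of $e^{-u}$. The quadratic term has the sign corresponding to minimization, as in [21]; it is printed with the opposite sign in [7].

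As in [13, 7], we solve (2.1) by an exponential change of variables. Let $\mathcal L=-\partial_x^2$, with Kirchhoff conditions and a Dirichlet condition at $v_0$. From now on $\mathbb P_x$ and $\mathbb E_x$ refer to the uncontrolled process. Then $(u,m)=(-\log\phi,\phi\psi)$, where

$$\phi(x,t)=\mathbb E_x e^{-c_T((t+\tau)\wedge T_{max})},\qquad \psi(\cdot,t)=e^{-t\mathcal L}\big(m_0/\phi(\cdot,0)\big).$$

By the symmetry of $e^{-s\mathcal L}$ and the Markov property, the fraction of agents who have arrived by time $s<T_{max}$ is

$$F_T(s)=1-\int_\Gamma m(x,s)\,dx=\int_\Gamma\frac{\mathbb E_x[e^{-c_T(\tau)};\,\tau\le s]}{\mathbb E_xe^{-c_T(\tau\wedge T_{max})}}\,m_0(x)\,dx.\tag{2.2}$$

This is continuous and strictly increasing in $s$, by (3.1) below. Hence $T\in(t_0,T_{max})$ is an equilibrium starting time for the quorum $\theta$ if and only if $F_T(T)=\theta$.

**Definition 2.1.** The *quorum curve* of $(\Gamma,m_0)$ is $Q(T)=F_T(T)$, for $T\in(t_0,T_{max})$. Let $\Phi(x)$ be the law of $\tau$ under $\mathbb P_x$. The *profile* of $(\Gamma,m_0)$ is the image measure $\Phi_*m_0$.

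Every observed pair $(T,\theta)$ with $t_0<T<T_{max}$ lies on the graph of $Q$. We therefore need no assumption on uniqueness or selection of equilibria.

## 3 The heat equation and the quorum curve

We use the following standard facts [5]. The eigenvalues $0<\lambda_1<\lambda_2\le\cdots$ of $\mathcal L$ grow like $k^2$. Let $\chi_k$ be real orthonormal eigenfunctions, with $\chi_1>0$ away from $v_0$. On each edge, $\chi_k$ is a sinusoid of frequency $\sqrt{\lambda_k}$ whose amplitude is bounded uniformly in $k$.

Since $\lambda_k\int\chi_k=\partial_0\chi_k(v_0)$ and $\mathbb P_x(\tau>t)=e^{-t\mathcal L}1(x)$, the density of $\tau$ for $x\neq v_0$ is

$$f(x,t)=\sum_kf_k(x)e^{-\lambda_kt},\qquad f_k=\partial_0\chi_k(v_0)\,\chi_k.\tag{3.1}$$

It is analytic in $t>0$, so $\tau$ charges every interval of $(0,\infty)$. For $\lambda>0$, the function

$$h_\lambda(x)=\mathbb E_xe^{-\lambda\tau}=1-\lambda(\lambda+\mathcal L)^{-1}1(x)\tag{3.2}$$

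is the unique solution of $h''=\lambda h$ with Kirchhoff conditions and $h(v_0)=1$. In particular, $\Phi$ is continuous for weak convergence. Integrating the equation gives

$$\lambda\int_\Gamma h_\lambda\,dx=-\partial_0h_\lambda(v_0).\tag{3.3}$$

**Lemma 3.1.** *We have $d(x)=-\lim_{\lambda\to\infty}\lambda^{-1/2}\log h_\lambda(x)$. Moreover, for all $\varepsilon,N>0$,*

$$\sup_{d(x)\ge\varepsilon}\mathbb P_x(\tau\le t)=O(t^N)\qquad\text{as } t\downarrow0.$$

*Proof.* Make $x$ a vertex and put $k=\sqrt\lambda$. If $w_j$ is the other endpoint of $e_j$, the Kirchhoff condition at $v\neq v_0$ reads

$$h_\lambda(v)\sum_{j\in Inc(v)}\coth (kl_j)=\sum_{j\in Inc(v)}\frac{h_\lambda(w_j)}{\sinh (kl_j)}.\tag{3.4}$$

Thus $D_k=-k^{-1}\log h_\lambda\geq 0$ satisfies $D_k(v_0)=0$ and $D_k(v)=\min_j(l_j+D_k(w_j))+O(1/k)$. It is therefore bounded on the vertices. Every limit point solves the shortest-path equation, whose only solution is $d$.

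For the second claim we may take $\varepsilon<l_0$. Every path from $\{d\ge\varepsilon\}$ to $v_0$ visits the point $x_\varepsilon\in e_0$ at distance $\varepsilon$. Hence

$$\mathbb P_x(\tau\le t)\le e\,h_{1/t}(x_\varepsilon)=e^{-(\varepsilon+o(1))/\sqrt t}.\qquad\square$$

Let $\omega(t)=e^{\gamma t-\alpha\max(t,t_0)}$, and define the continuous functions

$$a(x)=\mathbb E_x\,\omega(\tau),\qquad r(x)=\mathbb E_x\big(e^{-pT_{max}}-e^{-p\tau}\big)^+,\qquad b(x,T)=\mathbb E_x\big(e^{-q\tau}-e^{\kappa T-p\tau}\big)^+ .$$

We have $\min a>0$, and $r=0$ if $T_{max}=\infty$. By (3.1), for $T>0$,

$$b(x,T)=\sum_k\frac{\kappa f_k(x)\,e^{-(\lambda_k+q)T}}{(\lambda_k+q)(\lambda_k+p)},\qquad r(x)=\sum_k\frac{p\,f_k(x)\,e^{-(\lambda_k+p)T_{max}}}{\lambda_k(\lambda_k+p)}.\tag{3.5}$$

**Proposition 3.1.** *The function*

$$H(T)=\int_\Gamma\log\big(a(x)+e^{\kappa T}r(x)-b(x,T)\big)\,m_0(x)\,dx$$

*is real analytic on $(t_0,\infty)$, and $dH/dT=\kappa(1-Q)$ on $(t_0,T_{max})$.*

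*Proof.* For $T>t_0$,

$$a-b=\mathbb E_x[\omega(\tau);\tau\le T]+e^{\kappa T}\mathbb E_x[e^{-p\tau};\tau>T]>0 .$$

By (3.5), the map $T\mapsto b(\cdot,T)\in C(\Gamma)$ is holomorphic for $\operatorname{Re}T>0$. So $H$ is analytic.

Now let $t_0<T<T_{max}$. The quantity $e^{\gamma T-\alpha t_0}e^{-c_T(t)}$ equals $\omega(t)$ for $t\le T$ and $e^{\kappa T-pt}$ for $t\ge T$. The denominator in (2.2), multiplied by $e^{\gamma T-\alpha t_0}$, is therefore

$$Y=\mathbb E_x[\omega(\tau);\tau\le T]+e^{\kappa T}\mathbb E_x[e^{-p(\tau\wedge T_{max})};\tau>T]=a+e^{\kappa T}r-b .$$

On differentiating in $T$, the two boundary terms cancel, and $\partial_TY$ is $\kappa$ times the second summand. Divide by $Y$ and integrate against $m_0$. $\square$

We shall continue functions analytically beyond the ends of an edge. Let $\mathcal A$ be the space of real functions $g_0(y)+y\,g_1(y)$ on $\mathbb R$, where each $g_i$ has the form

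$$\sum_n c_ne^{i\nu_ny},\qquad \nu_n\in\mathbb R,\qquad \sum_n|c_n|e^{N|\nu_n|}<\infty\ \text{ for all }N.$$

Its elements extend to entire functions and grow at most linearly on $\mathbb R$. The space is stable under differentiation, translation and reflection. It has two further properties.

**(P1)** An element of $\mathcal A$ that tends to $0$ at $+\infty$ vanishes identically.

**(P2)** No nonconstant $g\in\mathcal A$ satisfies $g(y)\sim Ce^{\rho y}$ at $+\infty$ with $\rho\in\mathbb R$.

For (P1), note that $g_1\to0$. Its Fourier coefficients are limits of averages over $[0,Y]$, so $g_1=0$. The same argument then gives $g_0=0$. For (P2), the growth bound excludes $\rho>0$, and (P1) excludes $\rho\le0$.

**Lemma 3.2.** *On each edge, $a$ is the restriction of a nonconstant element of $\mathcal A$, and*

$$a''+\gamma a=\alpha\,\mathbb E_x[e^{-q\tau};\tau>t_0]=\alpha\sum_k\frac{e^{-(\lambda_k+q)t_0}}{\lambda_k+q}\,f_k.\tag{3.6}$$

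*Proof.* We have $a=-\int_0^\infty\mathbb P_x(\tau\le t)\,\omega'(t)\,dt$ and $\partial_x^2\mathbb P_x(\tau\le t)=f(x,t)$. Hence $a''=-\int f\omega'\,dt$ in distributions on the open edge. Since $\omega'=(\gamma-\alpha1_{t>t_0})\omega$, this is (3.6).

Solve (3.6) term by term. A term with $\lambda_k\ne\gamma$ contributes a sinusoid, and a term with $\lambda_k=\gamma$ contributes $y$ times a sinusoid. The homogeneous solutions are sinusoids or affine functions. Since $t_0>0$, we get $a\in\mathcal A$.

If $a$ were constant, the series in (3.6) would be a constant with mean zero on $\mathbb R$. But it is positive on the open edge. $\square$

## 4 The identification result

Consider two populated networks $(\Gamma,m_0)$ and $(\Gamma',m_0')$, with the same parameters $t_0,T_{max},\alpha,\beta,\gamma$. Let $\mathcal S$ be the countable set of finite rational linear combinations of the eigenvalues of both networks. The non-resonance condition is:

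**(NR)** If $T_{max}=\infty$, then $q\notin\mathcal S$. If $T_{max}<\infty$, then $jp+nq\notin\mathcal S$ for all $(j,n)\in\mathbb Z^2\setminus\{0\}$.

It excludes countably many planes in the space of triples $(\alpha,\beta,\gamma)$. These planes do not depend on the populations.

**Theorem 4.1.** *Assume (H1), (H2) and (NR). The following are equivalent.*

1. *The set $\{Q=Q'\}$ has an accumulation point in $(t_0,T_{max})$.*
2. *The two profiles are equal.*
3. *The arrival distributions (2.2) of the two games coincide for every measurable cost that is bounded below, used in place of $c_T$.*

The integrand in (2.2) depends on $x$ only through $\Phi(x)$, so (2) implies (3). Clearly (3) implies (1).

To prove that (1) implies (2), we work on the disjoint union $\hat\Gamma=\Gamma\sqcup\Gamma'$ with the signed measure $\mu=m_0\,dx-m_0'\,dx$. The functions of Section 3 are defined on both components. We merge the two spectra and extend eigenfunctions by zero. The goal is $\Phi_*\mu=0$.

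The first step uses large values of $T$.

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, statement (1) implies*

$$\int\Big(\frac{b(x,T)}{a(x)}\Big)^nd\mu=0\qquad\text{for all integers }n\ge0\text{ and all }T>0.\tag{4.1}$$

*Proof.* The case $n=0$ is clear. By Proposition 3.1, the integral $\int\log(a+e^{\kappa T}r-b)\,d\mu$ equals a constant $C_0$ on all of $(t_0,\infty)$. Using (3.5), write

$$b(x,T)^n=\sum_\Lambda B_{n,\Lambda}(x)\,e^{-(nq+\Lambda)T},$$

where $\Lambda$ runs over the distinct sums of $n$ eigenvalues. For $s\ge0$ set

$$L_{0,0}(s)=C_0-\int\log(a+sr)\,d\mu,\qquad L_{n,\Lambda}(s)=\frac1n\int\frac{B_{n,\Lambda}}{(a+sr)^n}\,d\mu\quad(n\ge1).$$

For large $T$, the sup norms of the terms in the series for $b$ add up to less than $\frac12\min a$. We may then expand the logarithm and obtain

$$\sum_{n\ge0}\sum_\Lambda e^{-(nq+\Lambda)T}L_{n,\Lambda}(e^{\kappa T})=0.\tag{4.2}$$

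For each $\rho\geq0$, only finitely many pairs have $nq+\Lambda\le\rho$. Since $a+sr\ge\min a$, the other pairs contribute $o(e^{-\rho T})$ in total.

We claim that each $L_{n,\Lambda}$ either vanishes on $[0,\infty)$ or satisfies

$$L_{n,\Lambda}(s)\sim Cs^{-j}(\log s)^i\quad(s\to\infty),\qquad j\in\{0,1,2,\dots\},\ i\in\{0,1\}.\tag{4.3}$$

If $T_{max}=\infty$, these functions are constant, so the claim holds with $i=j=0$. For $T_{max}<\infty$ it is proved in the Appendix. That proof is the only use of (H2).

Each nonzero term of (4.2) is thus asymptotic to $CT^ie^{-(j\kappa+nq+\Lambda)T}$. By (NR), different pairs $(n,\Lambda)$ give different exponents $j\kappa+nq+\Lambda$. If there were nonzero terms, the one with the smallest exponent would dominate the sum, contradicting (4.2). So every $L_{n,\Lambda}$ vanishes. Taking $s=0$ and summing over $\Lambda$ gives (4.1). $\square$

The second step uses small values of $T$. Define

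$$\Theta=(h_q/a,\ h_p/a):\hat\Gamma\to\mathbb R^2.$$

**Lemma 4.2.** *If (4.1) holds, then $\Theta_*\mu=0$.*

*Proof.* Put $U=(h_q-h_p)/a$, $V=h_p/a$ and $\sigma=e^{\kappa T}-1$. The function $U$ vanishes at the two meeting places and is positive elsewhere. The definition of $b$ gives

$$\frac ba\le U,\qquad 0\le\frac ba-(U-\sigma V)\le\frac{e^{\kappa T}}{a}\,\mathbb P_x(\tau\le T).$$

Let $g$ be smooth on $\mathbb R$ with compact support in $(0,\infty)$. By (4.1) and polynomial approximation, $\int g(b/a)\,d\mu=0$.

Both $g(b/a)$ and $g(U-\sigma V)$ vanish on a fixed neighbourhood of the meeting places. Outside it Lemma 3.1 applies. Hence, for every $N$,

$$\int g(U-\sigma V)\,d\mu=O(\sigma^N)\qquad(\sigma\downarrow0).$$

All Taylor coefficients at $\sigma=0$ therefore vanish: $\int g^{(j)}(U)V^j\,d\mu=0$ for all $j\ge0$.

So the measure $U_*(V^j\mu)$ has zero $j$-th derivative on $(0,\infty)$, and is a polynomial there. Its support is bounded, so this polynomial is zero. It also has no mass at $0$. Thus $\int U^iV^j\,d\mu=0$ for all $i,j\ge0$, and the lemma follows from the Weierstrass theorem. $\square$

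The last step shows that the two numbers $\Theta(x)$ essentially determine the whole law $\Phi(x)$. Its proof is in the Appendix.

**Proposition 4.1.** *Under (H1), at most countably many pairs $(x,x')\in\hat\Gamma^2$ satisfy $\Theta(x)=\Theta(x')$ and $\Phi(x)\ne\Phi(x')$.*

*Proof of Theorem 4.1.* Assume (1). Let $Z$ be a closed set of probability laws, and let $K=\Phi^{-1}(Z)$, a compact set. By Proposition 4.1, $\Theta^{-1}(\Theta(K))\setminus K$ is countable. Since $\mu$ has no atoms, Lemmas 4.1 and 4.2 give

$$\mu(K)=\Theta_*\mu(\Theta(K))=0.$$

The two profiles agree on closed sets, so they are equal. $\square$

Condition (NR) involves the unknown networks. The costs can nevertheless be chosen in advance.

**Corollary 4.1.** *Fix $t_0$ and $T_{max}$, and consider costs and populations satisfying (H1) and (H2).*

*(a) For almost every $(\alpha,\beta,\gamma)$, any two populated networks with rational lengths and the same quorum curve have the same profile.*

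*(b) For almost every choice of $2N+1$ triples $(\alpha_i,\beta_i,\gamma_i)$, any two populated networks with at most $N$ edges and the same $2N+1$ quorum curves have the same profile.*

*Proof.* For (a), there are only countably many networks with rational lengths.

For (b), fix the two combinatorial graphs, and let $l\in(0,\infty)^M$, with $M\le2N$, list all their lengths. By the min–max principle, each eigenvalue is locally Lipschitz in $l$. If (NR) fails for every triple, then

$$j_ip_i+n_iq_i=g_i(l),\qquad i=1,\dots,2N+1,$$

for some nonzero integer pairs $(j_i,n_i)$ and some rational combinations $g_i$ of eigenvalues.

The range of $(g_i)_i$ is a null set in $\mathbb R^{2N+1}$. The left sides form a surjective linear function of the costs, so the costs lie in a null set too. There are countably many choices of graphs, integers and combinations. Outside the union of these null sets, Theorem 4.1 applies to at least one triple. $\square$

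**Remark 4.1.** The interaction is essential. Suppose $\beta=\gamma=0$, so that $c_T=c$ does not depend on $T$. Take $m_0$ proportional to $\phi(\cdot,0)\chi_1$. This population has full support and satisfies (H2). By (2.2) and (3.1),

$$Q(T)=\int_0^Te^{-c(t)-\lambda_1t}\,dt\Big/\int_0^\infty e^{-c(t\wedge T_{max})-\lambda_1t}\,dt .$$

After a dilation that fixes $\lambda_1$, every network produces this same curve.

We now describe the geometry contained in the profile. By Lemma 3.1, $d(x)$ is a function of $\Phi(x)$.

**Lemma 4.3.** *One can subdivide $\hat\Gamma$ at finitely many levels of $d$ so that $d$ maps each open edge isometrically onto the interval between two consecutive levels, and the images of any two open edges under $\Phi$ are equal or disjoint.*

*Proof.* The function $d$ is piecewise linear with slopes $\pm1$. First subdivide at the levels of all vertices and all local maxima.

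Take two edges over the same interval, both parametrized by $d$. The difference of the two restrictions of $h_\lambda$ solves $h''=\lambda h$. If it has two zeros, it vanishes identically. So the two restrictions of $\Phi$ agree either everywhere or at no more than one level. Add these finitely many exceptional levels. $\square$

Hence $\Gamma^\flat=\Phi(\Gamma)$ is itself a network, in which the length of a path is the total variation of $d$ along it. This metric depends only on the set of laws $\Phi(\Gamma)$. We call $\Gamma^\flat$ the *reduced network*. It is obtained from $\Gamma$ by identifying points with the same hitting-time law.

**Definition 4.1.** The network $\Gamma$ is *irreducible* if:

- **(I1)** $\Phi$ is injective;
- **(I2)** there is no vertex $v$ with a nonempty proper subset $S\subset Inc(v)$ such that $\sum_{j\in S}\partial_jh_\lambda(v)=0$ for all $\lambda>0$.

At a point of degree two, (I2) follows from (I1): otherwise every $h_\lambda$ would be even about that point. The definition is therefore independent of subdivision.

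**Theorem 4.2.** *Let $m_0$ have support $\Gamma$.*

*(a) Among fully supported populations, the profile determines the reduced network and the image of the population on it.*

*(b) If $\Gamma$ is irreducible, then every $(\Gamma',m_0')$ with the same profile is isometric to $(\Gamma,m_0)$, by an isometry carrying $m_0'$ to $m_0$.*

*(c) If $\Gamma$ is not irreducible, then some network not homeomorphic to $\Gamma$ carries a fully supported population with the same profile.*

*Proof.* (a) The support of $\Phi_*m_0$ is $\Phi(\Gamma)$.

(b) Equality of profiles gives $\Phi(\Gamma)\subset\Phi(\Gamma')$. Subdivide as in Lemma 4.3. Every open edge of $\Gamma$ has a twin in $\Gamma'$ with the same image. By (I1), different edges have different twins.

The edges at the two meeting places must be twins. By (3.3), it follows that $\int_\Gamma h_\lambda=\int_{\Gamma'}h_\lambda$. Since $h_\lambda>0$, the chosen twins exhaust the edges of $\Gamma'$.

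So $\Pi=(\Phi|_\Gamma)^{-1}\circ\Phi|_{\Gamma'}$ is a continuous surjection that matches the open edges bijectively and isometrically. If a vertex $v$ had two preimages, the Kirchhoff condition at one of them would violate (I2) at $v$. Hence $\Pi$ is an isometry, and $\Pi_*m_0'=m_0$.

(c) If (I1) fails, make two points with the same law into vertices and glue them. If (I2) fails, split $v$ into two vertices, one carrying $S$ and the other its complement. In both cases every $h_\lambda$ still satisfies the Kirchhoff conditions.

The new graph is connected, because on a component without $v_0$ integration would give $\int h_\lambda=0$. By uniqueness of $h_\lambda$, the map $\Phi$ is unchanged along the edges. The same density therefore has the same profile, while the Euler characteristic has changed by one. $\square$

**Corollary 4.2.** *Assume (H1), (H2) and (NR). Let $\Gamma$ be irreducible and let $m_0$ have full support. If $Q=Q'$ on an open interval, then $(\Gamma',m_0')$ is isometric to $(\Gamma,m_0)$.*

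## 5 Examples

We first give two tests for irreducibility.

**Proposition 5.1.** *Each of the following conditions implies that $\Gamma$ is irreducible.*

*(a) No eigenfunction of $\mathcal L$ has zero derivative at $v_0$.*

*(b) The graph is simple, all lengths equal $1$, and no eigenvector of $P$ vanishes at $v_1$. Here $P$ is the transition matrix of the simple random walk, restricted to the vertices other than $v_0$.*

*Proof.* (a) The hypothesis makes all eigenvalues simple and gives $\int\chi_k\ne0$.

Suppose (I1) or (I2) fails. Then a functional $\ell$ annihilates the constants and every $h_\lambda$, where $\ell$ is a difference of two point values or a partial sum of derivatives at a vertex. This functional is bounded and nonzero on the domain of $\mathcal L$, equipped with the graph norm. Taking residues in (3.2) gives $\ell(\chi_k)=0$ for all $k$. This is a contradiction, since the $\chi_k$ span a dense subspace of the domain.

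(b) Put $k=\sqrt\lambda$, $c=\cosh k$ and $h=h_\lambda$. By (3.4), the values of $h$ at the vertices other than $v_0$ form the vector $(c-P)^{-1}1_{v_1}/\deg v_1$.

The matrix $P$ is self-adjoint for the degree weights, and the hypothesis says that $1_{v_1}$ is cyclic. So these values are linearly independent rational functions of $c$, vanishing at infinity. They remain independent when we add $h(v_0)=1$.

A failure of (I2) would say that the average of $h$ over a proper subset of the neighbours of $v$ equals $c\,h(v)$, which is the average over all neighbours. This contradicts independence.

For (I1), suppose $\Phi(x)=\Phi(x')$. Then $d(x)=d(x')$, so both points are at the same distance $y\in[0,\frac12]$ from the vertex set. Say $x$ lies on $[w_1,w_2]$ at distance $y$ from $w_1$, and $x'$ lies on $[w_3,w_4]$ at distance $y$ from $w_3$. Then

$$\sinh(k(1-y))\big(h(w_1)-h(w_3)\big)+\sinh(ky)\big(h(w_2)-h(w_4)\big)=0 .$$

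If $y\in\{0,\frac12\}$, independence gives $x=x'$. Otherwise $\sinh(k(1-y))/\sinh(ky)\sim(2c)^{1-2y}$ is not rational in $c$. Both differences then vanish, and again $x=x'$. $\square$

By [6, Theorem 3.6], for a residual set of edge lengths, every eigenfunction is either nonzero at all non-Dirichlet vertices or supported on a loop. Here a loop is a cycle all of whose vertices but one have degree two. An eigenfunction with zero derivative at $v_0$ vanishes at $v_1$. So, by (a), generic networks without loops are irreducible.

### 5.1 Example 1: a cycle with invisible eigenfunctions

Take the edge $v_0v_1$, a triangle $v_1v_2v_3$, and a dead end $v_3v_4$, with all lengths equal to $1$. An eigenvector $w$ of $P$ with eigenvalue $c$ and $w_1=0$ would satisfy

$$w_2+w_3=0,\qquad 2cw_2=w_3,\qquad 3cw_3=w_2+w_4,\qquad cw_4=w_3 .$$

If $w_3=0$, then $w=0$. If $w_3=1$, then $w_2=-1$, $c=-\frac12$ and $w_4=-2$, which violates the third equation. The network is therefore irreducible, and Corollary 4.2 applies.

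On the other hand, the functions $\sin(2\pi ny)$ around the triangle, extended by zero, are eigenfunctions vanishing on $e_0$. When $\beta=\gamma=0$, adding a small multiple of $\phi(\cdot,0)\sin(2\pi ny)$ to the uniform density leaves the arrival distribution unchanged. Without interaction, the population cannot be recovered even if the network is known.

### 5.2 Example 2: equal Dirichlet-to-Neumann maps

All edges again have length $1$. Both networks begin with the edge $v_0v_1$.

- In $\Gamma$ there are two more vertices $w,w'$. There is one edge $v_1w$, three edges $ww'$ and six edges $w'v_1$.
- In $\Gamma'$ two triangles are attached at $v_1$. In addition, three edges join $v_1$ to a vertex that carries one dead end.

In both cases seven edges other than $e_0$ meet at $v_1$. Sum $h_\lambda/h_\lambda(v_1)$ over their far endpoints. With $c=\cosh\sqrt\lambda$, equation (3.4) gives respectively

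$$\frac{c+2}{4c^2-1}+6\cdot\frac{8c+1}{3(4c^2-1)}\qquad\text{and}\qquad 4\cdot\frac1{2c-1}+3\cdot\frac{3c}{4c^2-1}.$$

Both equal $(17c+4)/(4c^2-1)$. So $h_\lambda$ is the same on $e_0$, and the two networks have the same Dirichlet-to-Neumann map at $v_0$.

However, $\max d$ is $5/2$ on $\Gamma$ and $3$ on $\Gamma'$. Fully supported populations on them therefore never have the same profile. Under the assumptions of Theorem 4.1, their quorum curves meet only in a discrete set.

## 6 Appendix

*Proof of (4.3) for $T_{max}<\infty$.* Each $L_{n,\Lambda}$ is analytic on $[0,\infty)$. Put $\zeta=1/s$. It suffices to show that, for small $\zeta>0$, it has the form

$$A(\zeta)+B(\zeta)\log\zeta,\qquad A,B\text{ holomorphic near }0.\tag{6.1}$$

With $\varrho=r/a$ we have

$$(a+sr)^{-n}=a^{-n}\zeta^n(\varrho+\zeta)^{-n},\qquad \log(a+sr)=\log a-\log\zeta+\log(\varrho+\zeta).$$

Outside any neighbourhood of the meeting places, $\varrho$ is bounded below by a positive constant. That part of the integral has the form (6.1).

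By (3.5), $r(v_0)=0$ and $\partial_0r(v_0)>0$. So $\varrho$ is an analytic coordinate near each meeting place. By (H2), the remaining integrals reduce to

$$\zeta^n\int_0^\varepsilon\frac{g(\varrho)}{(\varrho+\zeta)^n}\,d\varrho\qquad\text{and}\qquad\int_0^\varepsilon g(\varrho)\log(\varrho+\zeta)\,d\varrho,$$

with $g$ holomorphic in $|\varrho|<2\varepsilon$. Now

$$\int_0^\varepsilon\frac{g(\varrho)}{\varrho+\zeta}\,d\varrho=\int_0^\varepsilon\frac{g(\varrho)-g(-\zeta)}{\varrho+\zeta}\,d\varrho+g(-\zeta)\big(\log(\varepsilon+\zeta)-\log\zeta\big)$$

has the form (6.1). This form is preserved by integrating once in $\zeta$. It is also preserved by differentiating $n-1$ times and multiplying by $\zeta^n$. $\square$

*Proof of Proposition 4.1.* Fix two edges of $\hat\Gamma$, possibly equal, with separate arclength coordinates $y$ and $z$. Let $h_i,g_i,a_i$, for $i=1,2$, be the restrictions of $h_p,h_q,a$ to them, continued analytically to $\mathbb R$. Thus $h_i''=ph_i$ and $g_i''=qg_i$, and $a_i\in\mathcal A$ is nonconstant. Put $R_i=h_i/g_i$ and

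$$E(y,z)=h_1(y)g_2(z)-g_1(y)h_2(z),\qquad G(y,z)=a_1(y)h_2(z)-h_1(y)a_2(z).$$

On the two edges, equality of $\Theta$ means $E=G=0$.

The functions $h_i$, $g_i$ and $h_i'g_i-h_ig_i'$ are nonzero finite sums of real exponentials; the last is nonzero because its derivative is $\kappa h_ig_i$. They therefore have finitely many real zeros, and $R_i$ has finite fibres. Discard the finitely many solutions in which $y$ or $z$ is an endpoint of its edge or a critical point of the corresponding $R_i$.

Near any other solution, $\{E=0\}$ is an analytic arc $\mathcal C_0$ on which neither coordinate is constant. Either the solution is isolated, or $G$ vanishes on $\mathcal C_0$. Isolated solutions are countable. So we assume that $G=0$ on $\mathcal C_0$, and prove that the two laws agree along it.

*Step 1: the arc continues to infinity.* The function $E\not\equiv0$ satisfies

$$\Delta E=(p+q)E\quad\text{in }\mathbb R^2 .$$

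At any zero of $E$, the lowest homogeneous Taylor polynomial is harmonic, hence a product of distinct real linear forms. Locally, $\{E=0\}$ is therefore a finite union of regular analytic arcs with distinct tangents (compare [8]).

Prolong $\mathcal C_0$ through all crossings to a maximal connected immersed analytic curve $\mathcal C$. By analyticity, $G=0$ on $\mathcal C$, and neither coordinate is constant on any subarc.

If $\mathcal C$ were bounded, it would be a closed curve with finitely many self-intersections, and would contain a Jordan curve. Since $p+q>0$, the maximum principle would give $E=0$ inside that curve, and hence everywhere. So $\mathcal C$ is unbounded. After exchanging or reflecting the coordinates, we may assume that $y$ is unbounded above on $\mathcal C$.

*Step 2: the end is a graph.* Outside a finite set, $\mathbb R$ splits into finitely many open intervals $I$, each mapped by $R_2$ diffeomorphically onto an open interval. Choose $y_0$ so that, on $(y_0,\infty)$, $g_1$ does not vanish and $R_1$ is strictly monotone and avoids the endpoints of all the intervals $R_2(I)$.

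Some subarc of $\mathcal C$ lies in $(y_0,\infty)\times I$ for one such $I$. By connectedness, $R_1((y_0,\infty))\subset R_2(I)$. So $\mathcal C$ contains the graph of the monotone analytic function

$$z(y)=(R_2|_I)^{-1}(R_1(y)),\qquad y>y_0 .$$

For either orientation of the coordinates, we can write

$$h_i(y)=C_ie^{s_i\sqrt p\,y}\big(1+D_ie^{-2\sqrt p\,y}\big),\qquad g_i(y)=\tilde C_ie^{\tilde s_i\sqrt q\,y}\big(1+\tilde D_ie^{-2\sqrt q\,y}\big),$$

with $C_i,\tilde C_i\ne0$ and $s_i,\tilde s_i\in\{\pm1\}$. Then $R_i(y)\sim Ce^{\rho_iy}$ at $+\infty$, where $\rho_i=s_i\sqrt p-\tilde s_i\sqrt q$. Note that $\rho_i\ne0$ because $p\ne q$.

*Step 3: the graph is asymptotic to a line of slope $\pm1$.* Suppose that $z(y)$ has a finite limit $z_\infty$. Then the meromorphic function $R_2$ has a zero or a pole there, so $z(y)-z_\infty\sim Ce^{-\rho y}$ for some $\rho>0$. Since $a_2/h_2$ is meromorphic and not identically zero,

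$$a_1(y)=h_1(y)\,\frac{a_2(z(y))}{h_2(z(y))}\sim Ce^{\rho'y}$$

for some real $\rho'$. This contradicts (P2).

After reflecting $z$ if necessary, we therefore have $z(y)\to+\infty$. The relation $R_1(y)=R_2(z)$ gives $z=\nu y+z_0+o(1)$, with $\nu=\rho_1/\rho_2>0$. Moreover,

$$a_2(z)=\frac{h_2(z)}{h_1(y)}\,a_1(y),\qquad \frac{h_2(z)}{h_1(y)}\sim Ce^{\sqrt p\,(s_2\nu-s_1)y}.$$

If $s_2\nu\ne s_1$, one of $a_1,a_2$ would tend to zero at $+\infty$, contrary to (P1). Hence $\nu=1$, $s_1=s_2$ and $\rho_1=\rho_2$. Translate the second coordinate so that $z_0=0$.

*Step 4: the graph is exactly that line.* Put $\eta=z(y)-y$, $X=e^{-2\sqrt p\,y}$ and $W=e^{-2\sqrt q\,y}$. Then $\eta\to0$, and the relation $R_1(y)=R_2(z)$ becomes

$$e^{\rho_1\eta}\,\frac{1+D_2Xe^{-2\sqrt p\,\eta}}{1+\tilde D_2We^{-2\sqrt q\,\eta}}=\frac{1+D_1X}{1+\tilde D_1W}.$$

By the analytic implicit function theorem, $\eta$ is a convergent power series in $(X,W)$ without constant term. Likewise $h_2(z)/h_1(y)=K(1+\vartheta)$, where $K\ne0$ and $\vartheta$ is such a series.

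Group the terms with equal exponents. We find that each of $\eta$ and $\vartheta$ is either zero for large $y$, or asymptotic to $Ce^{-\rho y}$ for some $\rho>0$. From

$$a_2(y+\eta)=K(1+\vartheta)\,a_1(y)$$

it follows that $a_2(y)-Ka_1(y)\to0$. By (P1), $a_2=Ka_1$, and hence $a_1(y+\eta)-a_1(y)=\vartheta\,a_1(y)$.

Suppose $\eta\not\equiv0$. Taylor's formula gives

$$a_1'(y)+O(y|\eta|)=\frac\vartheta\eta\,a_1(y).$$

If $|\vartheta/\eta|$ grows exponentially, then $a_1\to0$, contrary to (P1). Otherwise $\vartheta/\eta$ converges exponentially fast to a real number $L$. Then $a_1'-La_1\to0$, so $a_1'=La_1$ by (P1), contrary to (P2). Thus $\eta\equiv0$. By analyticity, all of $\mathcal C$, including $\mathcal C_0$, lies on the line $z=y$.

*Step 5: the laws agree.* Apply $\partial_y^2+\gamma$ to the identity $a_2=Ka_1$, and compare frequencies in (3.6). For every eigenvalue $\lambda$, the sinusoid $\sum_{\lambda_k=\lambda}f_k$ on the second edge is $K$ times the one on the first.

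By (3.1), $f(x',\cdot)=Kf(x,\cdot)$ for every pair $(x,x')$ on $\mathcal C_0$. Both are probability densities, so $K=1$ and $\Phi(x)=\Phi(x')$. $\square$
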